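# A SHORT CONVERGENCE ANALYSIS OF THE SVD-BASED ALGORITHM FOR ORTHOGONAL LOW-RANK APPROXIMATION OF TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guan and Chu proposed an SVD-based algorithm for low-rank tensor approximation with $\mu$ orthonormal factor matrices. Their main theorem states that, under a nondegeneracy condition called Assumption A, its iterates converge for all tensors outside an algebraic hypersurface. We give a short proof that, under Assumption A, the iterates converge for every tensor up to the signs of the singular vectors. It uses two matrix inequalities and the Łojasiewicz inequality, and does not need stationary points to be isolated. With the algorithm's own sign rule we recover the theorem as stated for $\mu\ge2$. For $\mu=1$ we show, by an example with one mode of dimension one, that no exceptional hypersurface can serve all starting points. In that case we prove convergence for almost all tensors and starting points, under Assumption A and the algorithm's convention that each step is uniquely determined up to sign.

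**Key words.** tensor, orthogonal low-rank approximation, singular value decomposition, polar decomposition, Łojasiewicz inequality

**AMS subject classifications.** 15A69, 65F99, 90C26

## 1. Introduction

Approximation by a short sum of rank-1 tensors is a basic tool in signal processing and data analysis [9]. A best approximation may fail to exist, but one does exist if some of the factor matrices are required to have orthonormal columns.

Let $T\in\mathbb R^{I_1\times\cdots\times I_k}$, let $1\le\mu\le k$, and put $m=k-\mu$. Denote by $\mathcal M$ the compact manifold of tuples

$$x=(U^{(1)},\dots,U^{(k)}),\qquad U^{(\ell)}=[\mathbf u_1^{(\ell)},\dots,\mathbf u_R^{(\ell)}]\in\mathbb R^{I_\ell\times R},$$

in which all columns are unit vectors and the columns of $U^{(\ell)}$ are orthonormal for $\ell>m$. We call the modes $\ell\le m$ *free*. The tensors $H_r(x)=\bigotimes_{\ell}\mathbf u_r^{(\ell)}$ are orthonormal, so minimizing $\|T-\sum_r\lambda_rH_r\|$ amounts to

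$$\max_{x\in\mathcal M}\ f(x)=\sum_{r=1}^R\lambda_r(x)^2,\qquad \lambda_r(x)=\langle T,H_r(x)\rangle. \tag{1.1}$$

Alternating methods for (1.1) were studied by Chen and Saad [4] for $\mu=k$ and by Wang, Chu, and Yu [16] for $\mu=1$. Guan and Chu [7] treated all $\mu$ by combining polar decompositions with the two-factor SVD update of [6]. Their main result [7, Theorem 4.4] asserts convergence of the iterates, under Assumption A of section 3, for $T$ outside an algebraic hypersurface. Their proof has three parts:

- stationary points are isolated for generic $T$, by a lemma taken from [16];
- consecutive iterates have the same limits along subsequences;
- a criterion of Moré and Sorensen then gives convergence.

Another approach, due in general form to [1, 2], rests on the Łojasiewicz inequality. It was applied to rank-1 approximation by Uschmajew [14] and to the Tucker problem by Xu [17]. Yang [18], Hu and Ye [8, 19], and Li and Zhang [11] applied it to problems of the form (1.1), with algorithms that update one factor at a time. The recent analysis of Tucker iterations in [12] assumes an isolated accumulation point. To our knowledge none of these works covers the algorithm of [7].

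We follow the Łojasiewicz approach, and our closest predecessors are [17] and [18]. Aligning a new singular vector with the old one is Xu's idea, and the ascent estimate for the polar step is Yang's. Our contributions are as follows.

- Under Assumption A, the iterates converge up to signs for every tensor (Theorem 4.3). The argument is about a page long. It replaces all three parts of the proof in [7] by two estimates and a telescoping sum. It also needs no subdifferentials, auxiliary variables, proximal terms, or abstract convergence theorem.
- For $\mu\ge2$, which is the case that motivated [7], we obtain [7, Theorem 4.4] exactly as stated, including its sign rule (Theorem 4.5(a)).
- For $\mu=1$, that statement is false with an exceptional set independent of the starting point, which is the form argued in [7]. The isolation lemma [7, Lemma 4.2] is also false in the generality stated (Proposition 5.1). For $\mu=1$ we prove a version with an exceptional set of measure zero (Theorem 4.5(b)).

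Section 2 collects the tools and section 3 describes the algorithm. Section 4 contains the convergence proof. Section 5, which the proof does not use, gives the counterexample, and section 6 concludes.

## 2. Preliminaries

Inner products and norms are those of Frobenius. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_2=0$ for a single row or column.

Let $\mathbf v_r^{(\ell)}(x)$ be the contraction of $T$ with all $\mathbf u_r^{(i)}$, $i\ne\ell$. Then $\lambda_r=\langle\mathbf v_r^{(\ell)},\mathbf u_r^{(\ell)}\rangle$, and

$$G^{(\ell)}(x):=[\lambda_1\mathbf v_1^{(\ell)},\dots,\lambda_R\mathbf v_R^{(\ell)}]=\tfrac12\,\partial f/\partial U^{(\ell)} .$$

This is the matrix $V^{(\ell)}\Lambda^{(\ell)}$ of [7]. With $U=U^{(\ell)}$, the orthogonal projector onto the tangent space of the $\ell$th factor of $\mathcal M$ at $x$ is

$$P_x^{(\ell)}Z=\begin{cases}Z-U\operatorname{diag}(U^\top Z),&\ell\le m,\\ Z-U\operatorname{sym}(U^\top Z),&\ell>m,\end{cases}$$

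where diag and sym denote the diagonal and symmetric parts. The gradient of $f$ on $\mathcal M$ is $\operatorname{grad}f(x)=2\big(P_x^{(\ell)}G^{(\ell)}(x)\big)_{\ell=1}^k$, and $x$ is *stationary* if it vanishes.

Part (a) of the first lemma is [18, Lemma 4.2]. Part (b) is a two-sided analogue of [17, Theorem 2.8].

**Lemma 2.1.** *Let $\gamma\ge0$.*

(a) *If $Q$ and $W$ have orthonormal columns and $S\succeq\gamma I$ is symmetric, then*
$$2\langle QS,Q-W\rangle\ge\gamma\|Q-W\|^2.$$

(b) *Let $(\sigma_1,\mathbf u,\mathbf v)$ be a dominant singular triplet of $C$, and suppose $\sigma_1-\sigma_2\ge\gamma$. If $\mathbf a,\mathbf b$ are unit vectors with $\langle\mathbf u,\mathbf a\rangle+\langle\mathbf v,\mathbf b\rangle\ge0$, then*
$$\sigma_1-\mathbf a^\top C\mathbf b\ge\tfrac\gamma4\big(\|\mathbf u-\mathbf a\|^2+\|\mathbf v-\mathbf b\|^2\big).$$

*Proof.* (a) The left side equals $\operatorname{Trace}\big((Q-W)S(Q-W)^\top\big)$.

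(b) Put $s=\langle\mathbf u,\mathbf a\rangle$ and $t=\langle\mathbf v,\mathbf b\rangle$. The matrix $C-\gamma\mathbf u\mathbf v^\top$ has spectral norm $\sigma_1-\gamma$, so $\sigma_1-\mathbf a^\top C\mathbf b\ge\gamma(1-st)$. Now use $st\le(\frac{s+t}2)^2\le\frac{s+t}2$. ∎

We use three textbook facts about semialgebraic sets [3, 15].

- **(F1)** A set defined from polynomial inequalities by Boolean operations and real quantifiers is semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals.
- **(F2)** If $\mathcal W\subset\mathbb R^a\times\mathbb R^b$ is semialgebraic with projection $B\subset\mathbb R^a$, then $\mathcal W$ contains the graph of a semialgebraic map $B\to\mathbb R^b$. If $B$ has interior points, this map is smooth on a nonempty open set.
- **(F3)** A bounded semialgebraic map on $(0,\epsilon)$ is, for small $t>0$, a convergent power series in $t^{1/q}$ for some integer $q\ge1$.

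The next lemma is Łojasiewicz's inequality [13]. For completeness we include the known proof by a curve of smallest gradients; see [5, 10].

**Lemma 2.2.** *For every $f_*\in\mathbb R$ there are $\epsilon,L>0$ and $\theta\in[0,1)$ such that*
$$(f_*-f(x))^\theta\le L\|\operatorname{grad}f(x)\|\quad\text{whenever } x\in\mathcal M \text{ and } 0<f_*-f(x)<\epsilon .$$

*Proof.* By (F1), the level sets $\{f=f_*-t\}$ are either empty for all small $t>0$ or nonempty for all small $t>0$. Only the second case needs proof. By (F2), choose a semialgebraic curve $x(t)$ that minimizes $\|\operatorname{grad}f\|$ on these compact sets. By (F3), $\|x'(t)\|\le Lt^{-\theta}$ with $\theta=1-1/q$. Differentiating $f(x(t))=f_*-t$ gives $1\le Lt^{-\theta}\|\operatorname{grad}f(x(t))\|$. ∎

## 3. The algorithm for orthogonal low-rank approximation

We restate the method of [7].

**Algorithm 1.** Start at $x_0\in\mathcal M$. The *sweep* from $x_p$ to $x_{p+1}$ consists of the following *steps*, each of which uses the most recent vectors.

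1. *SVD steps.* Take $\ell=1,3,5,\dots$ with $\ell<m$, followed by $\ell=m-1$ if $m$ is odd. For each $r$:
   - form the matrix $C_r$ by contracting $T$ with all $\mathbf u_r^{(i)}$, $i\ne\ell,\ell+1$;
   - compute a dominant singular pair $(\mathbf u,\mathbf v)$ of $C_r$;
   - (*sign test*) negate both vectors if the first entry of $\mathbf u$ is negative;
   - replace $(\mathbf u_r^{(\ell)},\mathbf u_r^{(\ell+1)})$ by $(\mathbf u,\mathbf v)$.
2. *Polar steps.* For $\ell=m+1,\dots,k$, compute a polar decomposition $G^{(\ell)}=QS$ and replace $U^{(\ell)}$ by $Q$.

If $m=1$, we prepend a mode of dimension one so that the SVD step makes sense. A *run* is any sequence of steps produced in this way. We call the indices $\ell$ listed in item 1 the *tested* modes.

**Assumption A** [7]. Along the run, every accumulation point of the matrices $C_r$ has a simple largest singular value, and every accumulation point of the matrices $G^{(\ell)}$ used in polar steps has full column rank.

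These matrices are bounded. Hence Assumption A gives a $\gamma\in(0,1]$ such that, in all sufficiently late steps,

$$\sigma_1(C_r)-\sigma_2(C_r)\ge\gamma,\qquad S\succeq\gamma I. \tag{3.1}$$

In a polar step from $x$ to $y$, the vector $\mathbf v_r^{(\ell)}$ does not change, so

$$\lambda_r(x)\lambda_r(y)=S_{rr}. \tag{3.2}$$

Thus late polar steps preserve the sign of $\lambda_r$ and end with $|\lambda_r|\ge\gamma/\|T\|$. An SVD step replaces $\lambda_r$ by $\sigma_1(C_r)\ge|\lambda_r|$. In particular, our convention $\sigma_2=0$ for a single row or column adds nothing to Assumption A.

The sign test is discontinuous, so we postpone it. Call an SVD step *aligned* if, for each $r$, the new pair $(\mathbf u,\mathbf v)$ and the old pair $(\mathbf a,\mathbf b)$ satisfy $\langle\mathbf u,\mathbf a\rangle+\langle\mathbf v,\mathbf b\rangle\ge0$. Divide the free modes into the *groups* $\{1,2\},\{3,4\},\dots$, the last group being $\{m-2,m-1,m\}$ if $m$ is odd. Every SVD step acts inside one group, and all modes of a group except the last are tested.

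**Lemma 3.1.** *Every run has an aligned companion, that is, a run from $x_0$ with alignment in place of the sign test, which differs from it only by signs $\varepsilon_r^{(\ell)}$ on the free vectors. At every stage and for every $r$, the product of these signs over each group is $1$.*

*Proof.* Use induction on the steps. For each $r$ the product of all the signs is $1$, so a polar step uses the same matrix in both runs and can be copied. In an SVD step the companion uses $\varepsilon C_r$, where $\varepsilon=\varepsilon_r^{(\ell)}\varepsilon_r^{(\ell+1)}$. If the given run selects $(\mathbf u,\mathbf v)$, then $\pm(\mathbf u,\varepsilon\mathbf v)$ are dominant pairs of $\varepsilon C_r$. One of them is aligned, and both leave the product $\varepsilon$ unchanged. ∎

The two runs have the same $H_r$, $\lambda_r$, and orthonormal factors, and (3.1) holds for both or for neither.

## 4. Convergence

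### 4.1. Convergence of the objective function

An SVD step does not decrease any $\lambda_r^2$. For a polar step from $x$ to $y$ with $S\succeq\gamma I$ and $\gamma\ge0$, Lemma 2.1(a) gives

$$\begin{aligned}f(y)-f(x)&\ge2\sum_r\lambda_r(x)\big(\lambda_r(y)-\lambda_r(x)\big)\\&=2\big\langle G^{(\ell)}(x),\,U^{(\ell)}(y)-U^{(\ell)}(x)\big\rangle\ \ge\ \gamma\|y-x\|^2.\end{aligned} \tag{4.1}$$

Taking $\gamma=0$ and noting that $f\le\|T\|^2$, we recover [7, Theorem 4.1].

**Theorem 4.1.** *Along every run, $f(x_p)$ is nondecreasing and has a limit $f_*$.*

### 4.2. Convergence of the iterates up to signs

In this subsection $x_p$ denotes the aligned companion. Let $d_p$ be the sum of the lengths $\|y-x\|$ of the steps in the sweep from $x_p$ to $x_{p+1}$.

**Lemma 4.2.** *Under Assumption A there are $\kappa,L_1>0$ such that, for all large $p$,*
$$f(x_{p+1})-f(x_p)\ge\kappa d_p^2,\qquad\|\operatorname{grad}f(x_p)\|\le L_1d_p. \tag{4.2}$$

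*Proof.* Every SVD step leaves $\lambda_r\ge0$, and late polar steps preserve its sign. So a late SVD step from $x$ to $y$ starts with $\lambda_r(x)\ge0$. By (3.1) and Lemma 2.1(b),

$$f(y)-f(x)\ge\sum_r\sigma_1(C_r)\big(\sigma_1(C_r)-\lambda_r(x)\big)\ge\tfrac{\gamma^2}4\|y-x\|^2. \tag{4.3}$$

A sweep has at most $k$ steps. Hence (4.1), (4.3), and the Cauchy–Schwarz inequality give the first estimate with $\kappa=\gamma^2/(4k)$.

For the second, fix $\ell$ and take a step from $x$ to $y$ in the sweep that updates mode $\ell$.

- For an SVD step, the singular vector equations say that $\mathbf v_r^{(\ell)}(y)=\lambda_r(y)\mathbf u_r^{(\ell)}(y)$. Hence $P_y^{(\ell)}G^{(\ell)}(y)=0$.
- For a polar step, $G^{(\ell)}(x)=U^{(\ell)}(y)S$ with $S$ symmetric. Hence $P_y^{(\ell)}G^{(\ell)}(x)=0$.

In either case the polynomial map $(y,z)\mapsto P_y^{(\ell)}G^{(\ell)}(z)$ vanishes at a pair of points within distance $d_p$ of $x_p$. This map is Lipschitz on $\mathcal M\times\mathcal M$, so its value at $(x_p,x_p)$ is $O(d_p)$. ∎

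**Theorem 4.3.** *Let $T$ be any tensor, and consider any run of Algorithm 1 that satisfies Assumption A.*

(a) *Its aligned companion converges to a stationary point $x_*$, at which all $\lambda_r\ne0$. In particular, the weights $\lambda_r$, the rank-1 tensors $H_r$, and the orthonormal factors of the run converge.*

(b) *The run itself converges if all vectors of $x_*$ in tested modes have a nonzero first entry.*

*Proof.* (a) Put $\delta_p=f_*-f(x_p)\ge0$, and let $p$ be large. If $\delta_p>0$, then Lemma 2.2 and (4.2) give $\delta_p^\theta\le LL_1d_p$. By concavity of $t^{1-\theta}$ and (4.2),

$$\delta_p^{1-\theta}-\delta_{p+1}^{1-\theta}\ \ge\ (1-\theta)\frac{\delta_p-\delta_{p+1}}{\delta_p^\theta}\ \ge\ \frac{(1-\theta)\kappa}{LL_1}\,d_p .$$

If $\delta_p=0$, then $\delta_{p+1}=d_p=0$ and the outer inequality still holds. Summing over $p$ gives $\sum d_p<\infty$, so $x_p$ converges. The limit is stationary by (4.2), and $|\lambda_r(x_*)|\ge\gamma/\|T\|$ by (3.2).

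(b) At the end of each late sweep, the sign $\varepsilon_r^{(\ell)}$ in a tested mode equals the sign of the corresponding first entry of $x_*$. By Lemma 3.1, this determines the one remaining sign in each group. So all signs are eventually constant. ∎

### 4.3. Convergence of the signs

Genericity is needed only to verify the condition in Theorem 4.3(b). Write $\mathbf e_1$ for the first coordinate vector.

**Lemma 4.4.** *Let $\mu\ge2$. The tensors $T$ for which $f$ has a stationary point with $\lambda_r\ne0$ and $\langle\mathbf e_1,\mathbf u_r^{(\ell)}\rangle=0$, for some $r$ and some $\ell\le m$, lie in the zero set of a nonzero polynomial.*

*Proof.* It suffices to treat fixed $r$ and $\ell$. If the claim fails, (F1) and (F2) give a smooth choice $x(T)$ of such stationary points on a nonempty open set of tensors. Regard $\lambda_s$, $H_s$, and $X=\sum_s\lambda_sH_s$ as functions of $T$. By stationarity, the gradient of $T\mapsto\sum_s\lambda_s(T)^2$ is $2X(T)$. Hence the derivative $X'(T)$ is a symmetric operator.

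Fix $T_0$ in the open set, and let $\mathbf u$ be the vector $\mathbf u_r^{(\ell)}$ of $x(T_0)$. Obtain $K$ from $H_r(T_0)$ by replacing $\mathbf u$ with $\mathbf e_1$. Then $\langle H_r(T),K\rangle=0$ for all $T$. For $s\ne r$, the function $\langle H_s(T),K\rangle$ is a product of $k$ inner products, at least $\mu\ge2$ of which vanish at $T_0$. So $\langle X(T),K\rangle$ has zero derivative at $T_0$, and symmetry yields $X'(T_0)K=0$.

Let the skew-symmetric matrix $E=\mathbf u\mathbf e_1^\top-\mathbf e_1\mathbf u^\top$ act on mode $\ell$, so that $EK=H_r(T_0)$. Rotating $U^{(\ell)}$ by $\exp(tE)$ preserves $\mathcal M$, so stationarity gives $\langle T,EX(T)\rangle=0$ throughout the open set. Differentiating at $T_0$ in the direction $K$ gives

$$0=\langle K,EX(T_0)\rangle=-\langle H_r(T_0),X(T_0)\rangle=-\lambda_r(T_0),$$

a contradiction. ∎

In part (b) below the run must be determined, up to signs, by $T$ and $x_0$. As stipulated in the pseudocode of [7], we therefore consider runs in which every dominant singular value is simple. If a rank-deficient matrix occurs in a polar step, its polar factor may be chosen by any fixed Borel rule.

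**Theorem 4.5.**

(a) *Let $\mu\ge2$. For every $T$ outside the zero set of a fixed nonzero polynomial, every run of Algorithm 1 that satisfies Assumption A converges.*

(b) *Let $\mu=1$, with the conventions just stated. For almost every $x_0\in\mathcal M$, and for every $x_0$ if $k\le4$, the tensors whose run satisfies Assumption A but does not converge form a set of measure zero.*

*Proof.* Part (a) follows from Theorem 4.3 and Lemma 4.4.

For (b), fix $r$ and a tested mode $\ell$. Let $N$ be the Borel set of pairs $(T,x_0)$ for which the line spanned by $\mathbf u_r^{(\ell)}$ converges to a line orthogonal to $\mathbf e_1$. By Theorem 4.3, it suffices to show that each such $N$ is null.

Apply an orthogonal matrix $Q$ to mode $\ell$ of both $T$ and $x_0$. This rotates the lines in mode $\ell$ by $Q$ throughout the run and leaves the matrices of the polar steps unchanged. So for fixed $(T,x_0)$, the matrices $Q$ with $(QT,Qx_0)\in N$ have Haar measure zero. The action preserves the measure on pairs, so $N$ is null by Fubini's theorem.

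If $k\le4$, then $\ell\le2$. The first step discards the starting vectors in modes $1$ and $2$, so the same argument applies with $x_0$ held fixed. ∎

## 5. A counterexample

We show that Theorem 4.5(a) does not extend to $\mu=1$.

**Proposition 5.1.** *Let $\mu=1$ and $R=3$. There is a nonempty open set of tensors in $\mathbb R^{2\times1\times2\times3}$, for each of which*

(a) *$f$ has a curve of global maximizers;*

(b) *some run of Algorithm 1 satisfies Assumption A and does not converge.*

*Proof.* Index the terms by $r=0,1,2$ and write their vectors as $(a_r,1,b_r,c_r)$. Identify $\mathbb R^2$ with $\mathbb C$. Every real $2\times2$ matrix acts as $b\mapsto zb+w\bar b$. So a tensor is a pair of real-linear maps $z,w:\mathbb R^3\to\mathbb C$, and

$$\lambda_r=\operatorname{Re}\big(z(c_r)\bar a_rb_r+w(c_r)\bar a_r\bar b_r\big)\le|z(c_r)|+|w(c_r)|.$$

*Maximizers.* The same bound holds for $|\lambda_r|$, so Minkowski's inequality gives $\sqrt f\le\|z\|+\|w\|$. Equality holds under two conditions. First, every $c_r$ is a null vector of the traceless quadratic form

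$$q(c)=|z(c)|^2/\|z\|^2-|w(c)|^2/\|w\|^2 .$$

Second, $a_r^2=zw/|zw|$ and $b_r=\bar a_rw/|w|$, with $z$ and $w$ evaluated at $c_r$.

Write $c=(\xi,\zeta)\in\mathbb R\times\mathbb C$, and define $T_0$ by $z=3\sqrt2\,\xi$ and $w=\zeta$. Then $q=\xi^2-|\zeta|^2/2$. With $\eta=e^{i\pi/3}$, consider the points

$$a_r=\eta^re^{i\alpha},\qquad b_r=\eta^re^{i\beta},\qquad c_r=\big(1,\ \sqrt2\,\eta^{2r}e^{2i\omega}\big)/\sqrt3. \tag{5.1}$$

The choice $\alpha=\beta=\omega=\pi/2$ is a maximizer $x_*$ with $a_0=i$.

On the unit sphere, $q$ and $\operatorname{Im}(zw)$ vanish at $c_0=(1,-\sqrt2)/\sqrt3$ and have independent differentials there. So for $T$ near $T_0$ they have a common zero $c_0(T)$ that depends continuously on $T$. On $c_0(T)^\perp$ the form $q$ is traceless. It is also nonzero, since at $T_0$ its bilinear form equals $1/2$ at $(c_1,c_2)$. Its two null lines are therefore orthogonal and vary continuously, and they supply $c_1(T)$ and $c_2(T)$.

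We obtain a maximizer $x(T)$, continuous in $T$, with $x(T_0)=x_*$ and $a_0=i$. Prescribing small nonzero values of $\operatorname{Im}(zw)$ instead proves (a).

*A negative eigenvalue.* Let $\Phi$ be the aligned sweep near $x_*$. It normalizes new vectors $a_r$, then new vectors $b_r$, and then takes a polar factor. For $T=T_0$ it maps the family (5.1) into itself:

$$\alpha'=\arg\big(3e^{i\beta}+e^{i(2\omega-\beta)}\big),\qquad\beta'=\arg\big(3e^{i\alpha'}+e^{i(2\omega-\alpha')}\big),\qquad\omega'=\tfrac12(\alpha'+\beta').$$

For the last formula, note that the $\lambda_r$ are equal and positive, and that

$$\mathbf v_r^{(4)}=\big(3\sqrt2\cos(\alpha'-\beta'),\ \eta^{2r}e^{i(\alpha'+\beta')}\big).$$

So $G^{(4)}$ is a positive diagonal matrix times the orthogonal matrix whose columns are the $c_r$ of (5.1) at $\omega'$. That orthogonal matrix is its polar factor.

Near $(T_0,x_*)$, therefore, (3.1) holds, the $\lambda_r$ are positive, and $\Phi$ is smooth in $(T,x)$. By (4.1) and (4.3), $\Phi$ fixes the maximizer $x(T)$. At $x_*$ the linearization of the three formulas is

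$$\alpha'=\tfrac12(\beta+\omega),\qquad\beta'=\tfrac12(\alpha'+\omega),\qquad\omega'=\tfrac12(\alpha'+\beta').$$

It has the eigenvalue $-1/8$ with eigenvector $(4,-2,1)$.

Use local coordinates centered at $x(T)$, one of which is $h=\operatorname{Re}a_0$, the entry examined by the sign test. Let $J$ be the Jacobian of $\Phi$ at the origin. At $T_0$, the coordinate $h$ is nonzero on the eigenvector just found. By continuity of spectral projectors, for $T$ near $T_0$ there is a real $J$-invariant subspace $F$ whose eigenvalues lie within $1/100$ of $-1/8$, and a vector $v\in F$ with $h(v)\ne0$.

*An oscillating orbit.* We use Perron's method. Choose $\rho\in(1/49,1/9)$ that is not the modulus of an eigenvalue of $J$. On the Banach space of sequences with norm $\sup_p\rho^{-p}\|y_p\|$, the operator $(y_p)\mapsto(y_{p+1}-Jy_p)$ has a bounded right inverse. It is given by summing over the past for eigenvalues of modulus below $\rho$, and over the future for the others.

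We have $J^pv=O(7^{-p})$, and $\Phi-J$ vanishes to second order at the origin. So for small $t>0$, the contraction principle solves

$$y_{p+1}-Jy_p=(\Phi-J)(tJ^pv+y_p)$$

in the ball of radius $t$. This gives an orbit $x_p=tJ^pv+O(\rho^p)$ of $\Phi$. It converges to $x(T)$ and thus satisfies Assumption A.

The characteristic polynomial $\sum_j\chi_js^j$ of $J|_F$ has positive coefficients, because its roots have negative real parts. By the Cayley–Hamilton theorem, $\sum_j\chi_jh(x_{p+j})=O(\rho^p)$. If $h(x_p)$ were eventually nonnegative or eventually nonpositive, then $h(x_p)$, and hence $h(J^pv)$, would be $O(\rho^p)$. This is impossible, since $h(J^pv)$ is a nonzero solution of a linear recurrence whose roots all exceed $\rho$ in modulus.

So $h(x_p)$ takes both signs infinitely often. In the run of Algorithm 1 from $x_0$, the sign test then makes $a_0$ accumulate at both $i$ and $-i$. ∎

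Deleting the mode of dimension one shows that (a) also holds in $\mathbb R^{2\times2\times3}$.

Isolation can fail for $\mu=2$ as well. Take $k=2$, $R=3$, and a $3\times3$ matrix $T$ with distinct singular values, made diagonal by its SVD. Then $(Q,Q)$ is stationary for every orthogonal $Q$ such that $Q^\top TQ$ has constant diagonal. As above, every unit null vector of $T-\frac13\operatorname{Trace}(T)I$ is the first column of such a $Q$.

## 6. Conclusion

Under Assumption A, convergence of the SVD-based algorithm up to signs follows for every tensor from the two estimates (4.2) and the Łojasiewicz inequality. Exceptional tensors arise only from the sign test. They lie in a hypersurface when $\mu\ge2$, and there are none if the test is replaced by alignment, which changes none of the computed approximations.

Two questions about the original sign test with $\mu=1$ are not settled here.

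- Does Theorem 4.5(a) hold when all $I_\ell\ge2$? The divergent run in section 5 uses a mode of dimension one.
- Does Theorem 4.5(b) hold for every starting point when $k\ge5$?

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

[2] H. Attouch and J. Bolte, *On the convergence of the proximal algorithm for nonsmooth functions involving analytic features*, Math. Program., 116 (2009), pp. 5–16.

[3] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] J. Chen and Y. Saad, *On the tensor SVD and the optimal low rank orthogonal approximation of tensors*, SIAM J. Matrix Anal. Appl., 30 (2009), pp. 1709–1734.

[5] D. D'Acunto and K. Kurdyka, *Bounding the length of gradient trajectories*, Ann. Polon. Math., 127 (2021).

[6] S. Friedland, V. Mehrmann, R. Pajarola, and S. K. Suter, *On best rank one approximation of tensors*, Numer. Linear Algebra Appl., 20 (2013), pp. 942–955.

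[7] Y. Guan and D. Chu, *Numerical computation for orthogonal low-rank approximation of tensors*, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 1047–1065.

[8] S. Hu and K. Ye, *Linear convergence of an alternating polar decomposition method for low rank orthogonal tensor approximations*, Math. Program., 199 (2023), pp. 1305–1364.

[9] T. G. Kolda and B. W. Bader, *Tensor decompositions and applications*, SIAM Rev., 51 (2009), pp. 455–500.

[10] K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier, 48 (1998), pp. 769–783.

[11] J. Li and S. Zhang, *Polar decomposition based algorithms on the product of Stiefel manifolds with applications in tensor approximation*, arXiv:1912.10390.

[12] R.-C. Li, L. Wang, and M. Yang, *Convergence analysis of two alternating iterative schemes for Tucker decomposition*, arXiv:2605.17793, 2026.

[13] S. Łojasiewicz, *Ensembles semi-analytiques*, IHES lecture notes, 1965.

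[14] A. Uschmajew, *A new convergence proof for the higher-order power method and generalizations*, Pac. J. Optim., 11 (2015), pp. 309–321.

[15] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[16] L. Wang, M. T. Chu, and B. Yu, *Orthogonal low rank tensor approximation: Alternating least squares method and its global convergence*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 1–19.

[17] Y. Xu, *On the convergence of higher-order orthogonal iteration*, Linear Multilinear Algebra, 66 (2018), pp. 2247–2265. Numbering follows arXiv:1504.00538.

[18] Y. Yang, *The epsilon-alternating least squares for orthogonal low-rank tensor approximation and its global convergence*, SIAM J. Matrix Anal. Appl., 41 (2020), pp. 1797–1825. Numbering follows arXiv:1911.10921.

[19] K. Ye and S. Hu, *When geometry meets optimization theory: Partially orthogonal tensors*, arXiv:2201.04824.
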